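# The Decision Regions of Discounted POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which sets of beliefs can be the decision regions of a discounted partially observed Markov decision process (POMDP) with finitely many states, actions and observations. Given $k$ of its actions, the region of each is the set of beliefs at which it is best among the $k$, when later decisions are optimal.

For any number of hidden states from two upwards, every cover of the belief simplex by $k$ closed sets occurs. A cover occurs with rational data if and only if its sets are effectively closed. The construction uses further actions, but these can be optimal only in an arbitrarily thin layer along one face of the simplex. The observation is a fixed binary test, and any rational discount factor in $(0,1)$ will do. For a given simplex and $k$, one model whose utilities depend affinely on one real parameter produces every cover.

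We also show that every map from observation histories to actions is, after a fixed-length coding, forced by optimality in some problem with two hidden states. All results concern exact optimality.

**Key words:** Decision region; effectively closed set; influence diagram; limited memory; optimal strategies; POMDP.

## 1 Introduction

This article describes the shapes that optimal policies can take when a decision maker remembers everything about a process that is only partially observed.

Lauritzen and Nilsson (2000) introduced limited memory influence diagrams (LIMIDs) partly because such problems become unmanageable as time passes. They showed how to delete observations that the graph proves to be irrelevant. In a POMDP the whole history is in general relevant, so a decision maker who wants a simple strategy must impose a memory constraint.

There is a competing hope. The history can be summarized by the *belief*, the conditional distribution of the hidden state, and the optimal action might depend on the belief in a simple way. With a finite horizon, each action is optimal on a finite union of polytopes (Smallwood and Sondik 1973). With an infinite horizon, Sondik (1978) isolated the finitely transient policies, which can be evaluated by a finite computation. Ross (1971) proved that four intervals suffice in a two-state inspection problem, and Lovejoy (1987) obtained monotonicity results under order assumptions. We ask how much structure remains without such assumptions, when the hidden state and the observation are as simple as possible.

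**Example 1 (PIGS with many regimens)** The following is a variant of the example of Lauritzen and Nilsson (2000).

> A pig is either healthy or ill. Every month its keeper selects one of finitely many regimens. The regimen and the present health determine the month's profit and the probability of illness in the next month. The pig is then tested. The result is positive with probability .80 for an ill pig and .10 for a healthy one. The story continues indefinitely, and profits are discounted.

The belief is one number, the probability that the pig is healthy. One might expect the keeper's preference between two regimens to change at only finitely many values of this number. □

We show that the preference can change in any way compatible with continuity. Take any number of hidden states, at least two, and cover the belief simplex by closed sets $F_1,\dots,F_k$. Then some finite POMDP has $k$ actions of which the $i$th is best exactly on $F_i$ (Theorem 4). Its other actions are strictly worse wherever the probability of health is at least a prescribed $\varepsilon>0$. The data can be taken rational exactly when the complement of each $F_i$ is the union of a recursively enumerable family of rational boxes (Theorem 5).

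Dependence on the history is equally unrestricted. After a fixed-length coding, Example 1 can reproduce the optimal pure strategies of any finite discounted POMDP, whatever its number of hidden states (Theorem 6).

The closest negative results concern computation. Finite-horizon POMDPs are PSPACE-complete (Papadimitriou and Tsitsiklis 1987). The discounted threshold problem is undecidable (Madani *et al.* 2003), by a reduction from probabilistic automata, for which seven states suffice (Rote 2024). These results do not say which policies occur, and we know of no earlier characterization. The nearest analogue is the theorem of Boldrin and Montrucchio (1986) that any twice continuously differentiable dynamics is optimal in some concave growth model with a small enough discount factor. There a whole return function is at one's disposal, whereas a POMDP has only finitely many parameters.

Several ingredients of the proof are borrowed. We derive utilities from a desired value function, as do Boldrin and Montrucchio (1986) and, in reward shaping, Ng *et al.* (1999). The function we use comes from the logarithmic scoring rule (Good 1952). We also use the closure of differences of convex functions under maxima (Hartman 1959) and alternation (Chandra *et al.* 1981). Comparing lengths through exponentially small weights goes back to Freivalds (1981).

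Section 3 shows that the test of Example 1 can carry out a class of recursions which we call schemes. Section 4 shows that schemes recognize all effectively open sets. Section 5 combines the two.

## 2 Describing the decision problems

### 2.1 Models and strategies

Throughout we fix an integer $n\ge1$ and rational numbers $\gamma,\varepsilon\in(0,1)$. The hidden states are $0$, called healthy, and the diseases $1,\dots,n$. A nonnegative vector on the states is written $v=(\xi,z)$, where $\xi$ is the healthy mass and $z\in\mathbb R^n$. The sum of the entries of a vector is denoted by $|\cdot|$. The beliefs form the simplex $\Delta=\{v\ge0:|v|=1\}$, and $\Delta_\varepsilon$ is the part of it where $\xi\ge\varepsilon$.

A *model* has finitely many actions $d$. Each has a column-stochastic transition matrix $T_d$ and a utility for each state, which we regard as a linear form $U_d$. After every transition the new state is tested as in Example 1, all diseases counting as illness. The result $o\in\{+,-\}$ multiplies $v$ by the likelihoods:

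$$D_o(\xi,z)=\alpha_o(\beta_o\xi,z),\qquad (\alpha_+,\beta_+)=(\tfrac45,\tfrac18),\quad(\alpha_-,\beta_-)=(\tfrac15,\tfrac92).$$

Extend the optimal expected discounted utility $V$ from $\Delta$ by positive homogeneity. It is the unique homogeneous solution, bounded on $\Delta$, of

$$V(v)=\max_dQ_d(v),\qquad Q_d(v)=U_d(v)+\gamma\sum_oV(D_oT_dv)\tag{1}$$

(Sondik 1978). An action attaining the maximum is *optimal* at $v$.

A *strategy* assigns an action to every sequence of test results; we consider pure strategies only. Every such sequence has positive probability. Hence a strategy is optimal for a given prior if and only if it always takes an action that is optimal at the current belief.

A model is *rational* if all $T_d$ and $U_d$ are rational. A *family* of models has rational $T_d$ and utilities $U_d^0+\omega U_d^1$, where $U_d^0,U_d^1$ are rational and $\omega$ ranges over $\Omega=[1,2]$.

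### 2.2 Formulation of the problem

**Definition 1** The *decision regions* of $k$ designated actions $1,\dots,k$ are

$$F_i=\{u\in\Delta: Q_i(u)=\max_{j\le k}Q_j(u)\}.$$

The model *realizes* $(F_1,\dots,F_k)$ if these are the decision regions and no other action is optimal anywhere in $\Delta_\varepsilon$.

**Definition 2** A subset of a compact rational polytope $P$ is *effectively open* if it is the intersection of $P$ with the union of a recursively enumerable family of open rational boxes. Its complement in $P$ is *effectively closed*.

The following necessary conditions hold for any finite discounted POMDP, whatever its observations. Our task is to prove that they are sufficient.

**Lemma 1** *Decision regions are closed and cover $\Delta$. If the data are rational, they are effectively closed.*

**Proof:** Value iteration approximates each $Q_i$ uniformly by continuous piecewise linear functions, with an explicit geometric error bound. So $Q_i$ is continuous. For rational data the approximations can be computed, and we can enumerate the boxes on which they certify that $Q_i<Q_j$ for some $j\le k$. These boxes exhaust the complement of $F_i$. □

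## 3 From schemes to decision problems

### 3.1 Schemes

Put $X=[0,2]^n$ and $\kappa=\gamma/5$. A scalar added to a vector is added to each coordinate.

**Definition 3** A *scheme* has finitely many *modes*, each with a nonempty finite list of *instructions*. An instruction consists of a reward and a finite list of *branches*.

- The reward $r(y)$ is affine in $y\in X$. Its coefficients are affine functions of $\omega$ with rational coefficients.
- A branch has a target mode, an integer *length* $m$, and a rational map $\varphi(y)=ay+b$ of $X$ into itself, with scalar *slope* $0<a\le\frac12$. Its *weight* is $w=4\kappa^m/a$.

We require the weights in each instruction to sum to at most $\frac12$, which holds whenever the lengths are large. For each $\omega$, the *values* of the modes are then the unique bounded solution of

$$W_q(y)=\max_iE_i(y),\qquad E_i(y)=r_i(y)+\sum_{\text{branches of }i}w\,W_{q'}(\varphi(y)).\tag{2}$$

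Here $i$ runs over the instructions of $q$, and $q'$ is the target of the branch. We call $E_i$ the value of instruction $i$.

In a *signed scheme*, each branch also has a sign, which multiplies its term in (2). A signed scheme can express a minimum as well, by storing the negative of the function concerned.

**Lemma 2** *A signed scheme with at most $K$ branches per mode, and sufficiently large lengths, can be converted into a scheme with modes $q^+,q^-$ and at most $K$ branches per instruction, using the same maps and lengths. The instructions of $q^+$ correspond to those of $q$, and have values $E_i+W_{q^-}$.*

**Proof:** Let $E_i^+$ consist of the reward and branches of $i$, with a positive branch to $q'$ sent to $q'^+$ and a negative one sent to $q'^-$. Let $E_i^-$ have zero reward and the same branches sent to the opposite copies. Drop all signs.

Give $q^-$ the single instruction $\sum_jE_j^-$, and give $q^+$ the instructions $E_i^++\sum_{j\ne i}E_j^-$. Then $W_{q^+}-W_{q^-}=\max_i(E_i^+-E_i^-)$. So these differences solve the signed equations and equal $W_q$. The assertion follows. □

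Choose a rational $\tau\in(0,1)$ with

$$(1-\gamma)\,\varepsilon\log(1/\tau)>\log(n+1)+2.\tag{3}$$

In particular $\tau<1/(n+1)$. A scheme is *admissible* if, for some integer $K\ge2$ and $\theta=\tau/(100K)$, every instruction has at most $K$ branches, all slopes are at least $1/K$, and all lengths are at least $K+32K/\theta$.

For the rest of this section we fix an admissible scheme and a mode $q_0$ with $k$ instructions. By adding a mode if necessary, we may assume that some branch has target $q_0$.

### 3.2 Stations

We replace each instruction by a tree of tests. Its vertices are called *stations*. A pair $\nu=(s,o)$ of a station and a test result is an *exit*.

An instruction with $l\ge1$ branches has trunk stations $s_1,\dots,s_l$, where $s_1$ is the *root* and $s_{j+1}$ follows the exit $(s_j,-)$. If branch $j$ has length $m$, then $(s_j,+)$ is followed by a *tail* of $m-j$ stations, joined through their negative exits. The negative exit of the last of these is *final*, and its target is that of the branch. Thus branch $j$ corresponds to $m$ test results of which only the $j$th is positive.

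We add one isolated root $*$. Exits followed by a station are *internal*, and exits that are neither internal nor final are *dead*.

Given numbers $\xi_s$, define $M_s=1$ at roots, and $M_{s'}=M_s+(\beta_o-1)\xi_s$ when $s'$ follows $(s,o)$. Put $Z_s=M_s-\xi_s$. The numbers $\xi_s$, $Z_s$ and $M_s$ will be the healthy, ill and total masses at $s$.

**Lemma 3** *One can compute positive rational numbers $\xi_s$ such that:*

*(a) $\xi_{s'}<\beta_o\xi_s$ whenever $s'$ follows $(s,o)$;*

*(b) at the last station $s$ of a tail with slope $a$, we have $M_s+\frac72\xi_s=1/a$, and $a\beta_-\xi_s>\xi_{s'}$ for every root $s'$;*

*(c) all $Z_s$ are positive, and the numbers $\beta_o\xi_s/Z_s$, one for each exit, are distinct and less than $\tau$.*

**Proof:** We first ignore distinctness. Put $\xi_s=\theta$ on the trunks and at $*$. The equation in (b) prescribes the sum $R$ of the masses in tail $j$:

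$$1+\tfrac72(j-1)\theta-\tfrac78\theta+\tfrac72R=1/a.$$

Since $2\le1/a\le K$, we have $\frac17<R<K$. If the tail has $L$ stations, give the $t$th one the mass $c+K\theta2^{t-L}$, choosing $c$ to make the sum $R$. Then $0<c<K/L\le\theta/32$.

The first mass in the tail is less than $\theta/8$, consecutive ratios are at most $2$, and the last mass exceeds $K\theta$. This gives (a) and (b). By (a), $Z_s$ increases away from the root, so $Z_s\ge1-\theta$. All healthy masses are at most $2K\theta$, so the ratios in (c) are less than $\tau$.

The strict inequalities persist nearby in the rational affine space defined by the equations in (b). It therefore suffices to show that no coincidence in (c) holds identically on this space. The two exits of one station never coincide. For $s\ne s'$, a coincidence is the polynomial equation

$$\beta_o\xi_sZ_{s'}=\beta_{o'}\xi_{s'}Z_s.$$

In each tail, solve (b) for the mass of a station other than $s$ and $s'$, and treat all remaining masses as free coordinates. When these coordinates vanish, the dependent masses are positive and $Z_s=M_s\ge1$. Now make $\xi_{s'}$ slightly positive. The right side becomes positive and the left side stays zero.

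A suitable rational point thus exists, and it can be found by search. □

### 3.3 Windows and actions

Let $\pi=(1/n,\dots,1/n)$ and let $\delta>0$ be a small rational number. Give station $s$ the vector $p_s=(\xi_s,Z_s\pi)$, with two changes in each tail. If the map of the branch is $\varphi(y)=ay+b$, put $t=2\delta|b|/(7a)$. Add $(t,-t\pi)$ to the vector of the penultimate station, and add $(0,\delta b/a)$ to that of the last.

Each exit $\nu=(s,o)$ has a *window* of vectors $v_\nu(y)$, $y\in X$. If $\nu$ is not final, the window is defined by

$$D_o\big(p_s+(0,\delta y)\big)=\alpha_ov_\nu(y).\tag{4}$$

If $\nu$ is final, put $v_\nu(y)=(a\beta_-\xi_s,\;aZ_s\pi+\delta y)$. Then $|v_\nu(0)|=1$ by Lemma 3(b), and

$$D_-\big(p_s+(0,\delta y)\big)=\frac{\alpha_-}{a}\,v_\nu(\varphi(y)).\tag{5}$$

As $\delta\to0$, the normalized window shrinks to an interior point $u_\nu$ of $\Delta$, its *centre*. By Lemma 3(c) the centres are distinct and have healthy probability less than $\tau$.

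We *attach* actions to the exits as follows.

- An internal exit has one action, leading to the next station.
- A dead exit has one action, leading to $*$.
- A final exit has one action for each instruction of its target mode. It leads to the root of that instruction, or to $*$ if the instruction has no branches.

An action leading to $*$ has the matrix $Tv=|v|p_*$. For an action leading from $\nu$ to another station $s$ we require

$$Tv_\nu(y)=p_s+(0,\delta y).\tag{6}$$

Such a stochastic matrix exists for small $\delta$. The vectors $v_\nu(0)$ and $p_s$ have equal total mass by the definition of $M_s$; at the last station this also uses $\frac72t=\delta|b|/a$. Every disease has more mass in $p_s$ than in $v_\nu(0)$, by the strict inequalities of Lemma 3. So $T$ can fix each disease and move suitable fractions of the healthy mass to the diseases.

Finally we add $k$ *entry actions*. Fix a final exit $\nu_0$ with target $q_0$. Let $T_0$ be the stochastic matrix whose column $0$ is $v_{\nu_0}(0)$ and whose column $h\ge1$ is $v_{\nu_0}(e_h)/(1+\delta)$, where $e_h$ is the $h$th unit vector. For $u=(\xi,z)\in\Delta$,

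$$T_0u=c(u)\,v_{\nu_0}(Y_\delta(u)),\qquad c(u)=\frac{1+\delta\xi}{1+\delta},\qquad Y_\delta(u)=\frac{z}{1+\delta\xi}.\tag{7}$$

The map $Y_\delta$ is a projective homeomorphism of $\Delta$ onto $\{y\ge0:|y|\le1\}$.

Entry action $i$ has the matrix $TT_0$, where $T$ belongs to the action attached to $\nu_0$ for instruction $i$. It leads to the same station as that action. We regard the entry actions as attached to an extra symbol $0$, whose centre $u_0$ is the uniform belief.

### 3.4 Utilities

The utilities must make the decision maker use, in each window, only the actions attached to it. For an interior belief $u$, put

$$\Phi(v)=\sum_hv_h\log\frac{v_h}{|v|},\qquad L_u(v)=\sum_hv_h\log u_h.$$

On $\Delta$, the difference $\Phi-L_u$ is the Kullback–Leibler divergence $\mathrm{KL}(\cdot\,\|\,u)$.

Let $d$ be attached to $\nu$, where $\nu=0$ is allowed, and let it lead to $s$. Let $u'_o$ be the normalization of $D_oT_du_\nu$. Note that $u'_o\to u_{(s,o)}$ as $\delta\to0$. Define the *ideal utility*

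$$U_d^\circ(v)=L_{u_\nu}(v)-\gamma\sum_oL_{u'_o}(D_oT_dv).$$

**Lemma 4** *For every $u\in\Delta$,*

$$U_d^\circ(u)+\gamma\sum_o\Phi(D_oT_du)\le\Phi(u)-(1-\gamma)\,\mathrm{KL}(u\,\|\,u_\nu).$$

**Proof:** The left side equals $L_{u_\nu}(u)+\gamma\sum_o(\Phi-L_{u'_o})(D_oT_du)$. The sum is the conditional divergence of the new state given the test, under the priors $u$ and $u_\nu$. By the chain rule it is at most the divergence between the joint laws of old state, new state and test. That divergence is $\mathrm{KL}(u\,\|\,u_\nu)$. □

The actual utility is a rational perturbation of the ideal one:

$$U_d(v)=\ell_\nu(v)-\gamma\sum_o\ell_{(s,o)}(D_oT_dv)+\eta\,\hat r_d(v).\tag{8}$$

Here $\ell_\nu$ is a rational linear form close to $L_{u_\nu}$, and $\eta>0$ is a small rational number. If $d$ is attached to a final exit $\nu$ for an instruction with reward $r$, then $\hat r_d$ is the linear form with $\hat r_d(v_\nu(y))=\delta r(y)$. It exists because the healthy coordinate of $v_\nu(y)$ is a positive constant. For an entry action we compose the corresponding form at $\nu_0$ with $T_0$. For all other actions $\hat r_d=0$.

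**Theorem 1** *One can compute $\delta$, $\eta$ and the forms $\ell_\nu$ so that the resulting family has the following properties for every $\omega\in\Omega$.*

*(i) If $\nu$ is final with target $q$, the optimal actions at $v_\nu(y)$ are the attached actions whose instructions attain $W_q(y)$. In every other window the attached action is the only optimal one.*

*(ii) For $u\in\Delta$, entry action $i$ has $Q_i(u)=\ell_0(u)+\eta\delta\,c(u)\,E_i(Y_\delta(u))$, where $E_i$ is the value of instruction $i$ of $q_0$.*

*(iii) On $\Delta_\varepsilon$, only entry actions are optimal.*

**Proof:** First allow only attached actions in each window. By (4)–(6) the process then stays in positive multiples of the windows. Let $\hat V$ be the value of this restricted problem, and consider the excess $\hat V-\ell_\nu$ on window $\nu$.

The forms $\ell$ cancel when (8) is inserted in (1). Thus the excess is zero at dead exits. Along a branch of length $m$, equations (4) and (5) multiply it by

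$$\gamma^m\alpha_+\alpha_-^{m-1}/a=4\kappa^m/a,$$

which is the weight of the branch. So the restricted optimality equations reduce to (2). At a final exit, the action for instruction $i$ has restricted value

$$\ell_\nu(v_\nu(y))+\eta\delta E_i(y).\tag{9}$$

At every exit the excess is $\eta\delta$ times a function bounded uniformly in $y$ and $\omega$.

The centres, including $u_0$, are distinct. Hence there is a rational $\Lambda\in(0,1)$ such that, for all small $\delta$, every belief $u$ in a normalized window has $\mathrm{KL}(u\,\|\,u_{\nu'})\ge\Lambda$ for all centres $u_{\nu'}$ other than its own. Put $\iota=(1-\gamma)^2\Lambda/3$. Choose the $\ell_\nu$ close enough to the $L_{u_\nu}$, then $\delta$ small, and then $\eta$ small, so that for all $\omega$:

- $|U_d-U_d^\circ|<\iota$ on $\Delta$ for every $d$;
- $\hat V>\Phi-\iota$ on the normalized windows;
- the expression in (ii) exceeds $-\log(n+1)-1$ on $\Delta$.

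These choices are effective, since they need only bounds on logarithms and on the rewards.

By Lemma 4, the right side of (1) maps the function $\Phi+\iota|\cdot|/(1-\gamma)$ to a function no larger than itself. This function therefore bounds $V$ from above. Applying Lemma 4 again, any action $d$ attached to $\nu'$ satisfies

$$Q_d(u)\le\Phi(u)-(1-\gamma)\,\mathrm{KL}(u\,\|\,u_{\nu'})+\frac{\iota}{1-\gamma}\qquad(u\in\Delta).\tag{10}$$

In a window other than that of $\nu'$, this is less than $\Phi(u)-\iota<\hat V(u)\le V(u)$. So only attached actions are optimal in the windows. Consequently $V$ solves the restricted equations there and equals $\hat V$. Now (9) gives (i), and together with (7) it gives (ii).

For (iii), let $u\in\Delta_\varepsilon$ and $\nu'\ne0$. The right side of (10) equals $\gamma\Phi(u)+(1-\gamma)L_{u_{\nu'}}(u)+\iota/(1-\gamma)$. This is at most $(1-\gamma)\varepsilon\log\tau+1$, which by (3) is less than the value of every entry action. □

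## 4 Recognizing open sets by schemes

All maps in a scheme contract, so the initial point sinks into ever less significant digits. We must nevertheless locate that point, and the parameter $\omega$, to arbitrary precision.

### 4.1 Digit series

Let $g$ be continuous, of period $1$, and linear between consecutive multiples of $\frac16$, with rational values at those multiples. For $0<\lambda\le1/100$, define

$$\Gamma[g,\lambda](x)=\sum_{t\ge0}\lambda^tg(6^{t-1}x).$$

This series inspects every digit of $x$ in base six. The next lemma produces it by summing over contractions.

**Lemma 5** *Let $\lambda=2j\kappa^m\le1/100$, with $j$ a positive integer, and let $c$ be a positive rational number or such a number times $\omega$. For each coordinate $i$ one can compute two modes, with values $W$ and $W'$, such that*

$$W(x/6)-W'(x/6)=c\,\Gamma[g,\lambda](x_i).$$

*Each has at most 12 instructions. Each instruction has $39j$ branches, of length $m$ and slope $6/13$.*

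**Proof:** For $y\ge0$, let

$$H(y)=\int_0^y\lfloor s\rfloor\,ds=\tfrac12\big(y^2-y+\{y\}(1-\{y\})\big).$$

By matching the jumps of the derivative, write $g=h-h'$. Here each of $h,h'$ is a rational affine function plus a nonnegative rational combination of the functions $H(y+e/6)$, $e=0,\dots,5$. It suffices to construct a mode with value $cS(y_i)$, where $S(y)=\sum_{t\ge0}\lambda^th(6^ty)$. This series converges uniformly on bounded sets, since $36\lambda<1$.

Put $\varphi_s(y)=(6y+s)/13$ for $s=0,\dots,12$. These maps preserve $[0,2]$. Let $N$ be a power of $6$. Multiplication by $N$ permutes the residues modulo $13$, and $13\equiv1\pmod6$. Hermite's identity $\sum_s\lfloor x+s/13\rfloor=\lfloor13x\rfloor$ therefore gives

$$\sum_s\lfloor N\varphi_s(y)+e/6\rfloor=\lfloor6Ny+e/6\rfloor+\text{constant}.$$

On integrating, we find that $13\sum_sh(N\varphi_s(y))-h(6Ny)$ is affine. Summation over $N$ yields

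$$S(y)=h(y)+A(y)+13\lambda\sum_sS(\varphi_s(y))\tag{11}$$

for an affine function $A$.

The function $h$ is a rational quadratic plus a periodic function, and $6^ty$ is eventually periodic modulo $1$ when $y$ is rational. Thus $S$ takes computable rational values at rational points. Evaluating (11) at $0$ and $1$ shows that $A$ is rational and computable.

On $[0,2]$ the convex function $c(h+A)$ is the maximum of at most 12 affine functions, which we take as the rewards. A branch with map $\varphi_s$ and length $m$ has weight $26\kappa^m/3$, so $3j$ copies have total weight $13\lambda$. Give every instruction these branches, applied to all coordinates and returning to the same mode. Then (2) is (11) multiplied by $c$. □

### 4.2 Automata

A *comparison* is a finite linear combination of series $\Gamma[g,\lambda](x_i)$ as in Lemma 5, with coefficients that are rational or rational multiples of $\omega$. A *move* is one of the maps $x\mapsto x/6$ and $x\mapsto(4+x)/6$, together with a next state.

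An *automaton* has finitely many states, each existential or universal, and each with a nonempty finite list of comparisons and moves. Acceptance is the least relation satisfying these rules:

- a comparison succeeds at $x$ if it is positive there;
- a move succeeds at $x$ if the next state accepts the image of $x$;
- an existential state accepts if some item on its list succeeds, and a universal state accepts if all do.

**Lemma 6** *For an automaton and any sufficiently large $m$, there is a signed scheme in which each existential state has a mode whose value is positive exactly at the points it accepts. Apart from the modes supplied by Lemma 5, its branches have length $m$ and slope $1/6$, and their number does not depend on $m$.*

**Proof:** Let $w=24\kappa^m$. Define $f_q$ as the maximum, for existential $q$, or the minimum, for universal $q$, of the comparisons of $q$ and of the terms $wf_{q'}\circ\varphi$ for its moves. By Lemma 5, with the coefficients divided by $w$, each comparison is a signed sum of branches with map $x/6$. So these equations form a signed scheme, with $-f_q$ stored for universal $q$.

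If $q$ accepts $x$, induction on the acceptance shows $f_q(x)>0$. Conversely, iterate the equations from zero, keeping the comparisons at their true values. By induction, an iterate is positive only at accepted points. The iterates converge to $f_q$, so $f_q(x)>0$ implies acceptance. □

### 4.3 Multiplications and queries

Put $\mu=2\kappa^m$, with $m$ so large that $64\mu\le1/100$. Choose $\rho\in\{63,64\}$ so that $\log\mu/\log\rho$ is irrational. At least one choice works, and prime factorization tells which. Put $\lambda=\rho\mu$. Lemma 5 applies to $\lambda$ and to each fixed power of $\mu$, with $j$ bounded independently of $m$.

We use three functions, specified by their values at $0,\frac16,\dots,\frac56$:

$$g_2=(0,0,1,1,0,0),\qquad g_4=(0,0,0,0,1,1),\qquad g_*=(0,0,1,2,0,0).$$

A *configuration* with input $\zeta\in[2,3]^n$ and *register* $N\ge1$ is a point

$$x=\sum_{t=1}^{N-1}e_t6^{-t}+6^{-N}\zeta,\qquad e_t\in\{0,4\}.$$

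For $1\le t<N$, the fractional part of $6^{t-1}x_i$ lies in $[e_t/6,(e_t+1)/6]$. Hence the series for $g_2$ and $g_*$ have their first nonzero term at $t=N$. If some $e_t$ equals $4$, the series for $g_4$ has its first nonzero term at the first such $t$.

A *block* begins with the move $(4+x)/6$. It continues through existential states, making the move $x/6$ one or more times, and ends in a universal state. It takes $x$ to

$$x'=6^{-l}(4+x),$$

where $l\ge2$ is freely chosen. This is a configuration with the same input and register $N'=N+l$. Every move increases the register by one, so the state of the automaton can record the register modulo any fixed integer.

We use two kinds of block.

**Multiplication.** Let $s,t$ be positive integers with $s/t\ge3$. At the end of the block, put

$$A=\Gamma[g_2,\mu^{s-t}](x'_1),\qquad A'=\Gamma[g_4,\mu^s](x'_1),$$

and require the comparisons $2A-A'$ and $2A'-A$ to succeed. We have $A\in\mu^{(s-t)N'}[1,2)$ and $A'\in\mu^{sl}[1,2)$. Both comparisons therefore succeed exactly when $(s-t)N'=sl$, that is, when $N'=(s/t)N$. Such a block exists whenever $(s/t)N$ is an integer. After it, the first digit $4$ is in a position at least $2N'/3$.

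**Query.** Define

$$\chi_i=\sum_{t\ge0}\lambda^tg_*(6^{t-1}\zeta_i)\quad(1\le i\le n),\qquad \chi_0=\omega\sum_{t\ge0}\lambda^tg_2(6^{t-1}\zeta_1).$$

All these numbers lie in $[1,3)$. For $i\ge1$, the first term of $\chi_i$ is $\zeta_i-1$, and the remaining terms together have Lipschitz constant at most $12\lambda/(1-6\lambda)<1$. So $\chi_i$ increases strictly with $\zeta_i$. It follows that $(\zeta,\omega)\mapsto(\chi_0,\dots,\chi_n)$ is continuous and injective.

A query of type $i$ is a block that ends with two comparisons and no further move. They express that

$$1<\frac{B}{\Gamma[g_4,\mu](x'_1)}<4,\tag{12}$$

where $B=\Gamma[g_*,\lambda](x'_i)$ for $i\ge1$, and $B=\omega\,\Gamma[g_2,\lambda](x'_1)$ for $i=0$. The ratio in (12) equals

$$\frac{\rho^l\lambda^N\chi_i}{1+\Gamma[g_4,\mu](x_1)}.\tag{13}$$

If the query starts just after a multiplication, the denominator of (13) lies in $[1,1+2\mu^{2N/3}]$.

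The universal state ending a multiplication can start both a query and the next multiplication. A query therefore leaves the register of the main computation unchanged.

### 4.4 The recognition theorem

We use two classical facts.

- If $p,p'$ are distinct primes and $\beta$ is irrational, the numbers $p^ap'^b\beta$, with integers $a,b\ge1$, are dense modulo $1$ (Furstenberg 1967).
- Every recursively enumerable set of tuples of natural numbers is the halting set of a counter machine, started with the tuple in its counters and its other counters at zero (Minsky 1967).

**Theorem 2** *From an enumeration of an effectively open set $O\subseteq X\times\Omega$ one can compute integers $K,m_1$ and, for every $m\ge m_1$, a signed scheme with a mode $q$ such that*

$$f(y)=W_q\big((4+y)/12\big)$$

*is nonnegative, and is positive exactly when $(y,\omega)\in O$. The scheme has at most $K$ branches per mode, slopes at least $1/K$, and lengths at least $m$.*

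**Proof:** The point $(4+y)/12$ is the configuration with input $\zeta=2+y/2$ and register $1$. We regard $O$ as a set of pairs $(\zeta,\omega)$ and construct an automaton accepting exactly these pairs. Its initial state is existential. We add the comparison $0$ to that state, which makes its value nonnegative.

*First phase.* Let $r=2n+2$, and take distinct odd primes $p_j,p'_j$ for $j=1,\dots,r$. For each $j$ in turn, the automaton multiplies the register by $p_j$ some number $a_j\ge1$ of times, multiplies it by $p'_j$ some number $b_j\ge1$ of times, and makes a query. Each type $0,\dots,n$ is queried twice.

Let $C(a,b)$ be the set of $(\zeta,\omega)$ for which every one of these queries can be passed with weak inequalities in (12). By (13), only a finite, computable set of lengths $l$ is relevant to each query. So $C(a,b)$ is effectively closed, uniformly in the exponents $(a,b)$. By compactness, the condition $C(a,b)\subseteq O$ is recursively enumerable.

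*Second phase.* The automaton simulates a counter machine that halts exactly when $C(a,b)\subseteq O$. The counters are the exponents of distinct odd primes in the register, so the input $(a,b)$ is already in place. Take a further prime $J$ exceeding three times each of these primes. Zero tests are read from the recorded residue of the register. An increment multiplies the register by the relevant prime $p$, a decrement multiplies it by $J/p$, and any other step multiplies it by $J$. When the machine halts, no further block is started.

The set $C(a,b)$ depends on $m$, so we use one counter machine that takes $m$ as an additional input. A chain of $m$ increments loads this input at the start of the second phase. The chain adds states, but it does not increase the number of items in any state or change the list of multipliers. Thus Lemmas 5 and 6 give a bound $K$ independent of $m$.

*Correctness.* An accepted pair lies in some $C(a,b)\subseteq O$. Conversely, fix $(\zeta^*,\omega^*)\in O$, with corresponding values $\chi_i^*$, and let $0<\sigma<1/10$.

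If $N_0$ is the register before stage $j$, then $N_0\log\lambda/\log\rho$ is irrational. By Furstenberg's theorem we can choose $a_j,b_j$, with the resulting register $N$ arbitrarily large, so that for some integer $l$,

$$\rho^l\lambda^N\chi_i^*\in\begin{cases}(1+\sigma,\,1+2\sigma)&\text{at the first query of type }i,\\(4-2\sigma,\,4-\sigma)&\text{at the second.}\end{cases}$$

Take $N$ so large that $l\ge2$ and $2\mu^{2N/3}<\sigma$. Then $(\zeta^*,\omega^*)$ passes every query.

Now let $(\zeta,\omega)\in C(a,b)$. We have $\frac13<\chi_i/\chi_i^*<3$ and $\rho\ge63$. A larger $l$ would make (13) exceed $4$, and a smaller $l$ would make it less than $1$. So $(\zeta,\omega)$ must use the same $l$ in each query. The two queries of type $i$ then give

$$\frac1{1+2\sigma}\le\frac{\chi_i}{\chi_i^*}\le\frac{4(1+\sigma)}{4-2\sigma}.$$

Since $\chi$ is continuous and injective on a compact set, $C(a,b)$ shrinks to $(\zeta^*,\omega^*)$ as $\sigma\to0$. For small $\sigma$ it is contained in $O$. The counter machine then halts, and the automaton accepts. □

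## 5 Optimal policies within POMDPs

### 5.1 Decision regions

For $F\subseteq\Delta\times\Omega$, write $F^\omega$ for its section at $\omega$.

**Theorem 3** *Let $F_1,\dots,F_k\subseteq\Delta\times\Omega$ be effectively closed. There is a family of models which realizes $(F_1^\omega,\dots,F_k^\omega)$ at every $\omega$ for which these sections cover $\Delta$.*

**Proof:** Let $e$ be any program enumerating $k$ effectively open sets $O_1,\dots,O_k\subseteq X\times\Omega$. Theorem 2 gives nonnegative functions $f_i$ that are positive exactly on $O_i$. Combine their schemes, and add a mode whose $i$th instruction has zero reward and one negative branch, with value $-wf_i$.

The numbers of branches per mode and the slopes are bounded independently of $m$. So we can choose $m$ large enough for Lemma 2 to give an admissible scheme. Apply Theorem 1, with the positive copy of the new mode as $q_0$. This computes a family and a rational number $\delta(e)$ such that the entry actions satisfy

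$$Q_i(u)=G(u)-\eta\,\delta(e)\,w\,c(u)\,f_i(Y_{\delta(e)}(u)),\tag{14}$$

where $G$ does not depend on $i$. The construction terminates for every $e$, because it incorporates the program without running it.

We want $O_i$ to be the complement of $(Y_{\delta(e)}\times\mathrm{id})(F_i)$, but $\delta(e)$ itself depends on the program. The map $Y_{\delta(e)}$ is a rational projective homeomorphism onto a rational simplex. Hence from $e$ we can compute a program $e'$ that enumerates these complements. Kleene's recursion theorem states that every total computable transformation of programs has a program whose image enumerates the same set as it does (Rogers 1967). Choose such an $e$.

Then $f_i(Y_{\delta(e)}(u))=0$ exactly when $u\in F_i^\omega$. If the sections cover $\Delta$, at least one of these numbers vanishes at every $u$. By (14) the decision regions are the sets $F_i^\omega$. Theorem 1(iii) excludes all other actions on $\Delta_\varepsilon$. □

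The next lemma is the standard construction of a universal open set.

**Lemma 7** *For a compact rational polytope $P$, there are effectively open sets $O_1,\dots,O_k\subseteq P\times\Omega$ such that every $k$-tuple of open subsets of $P$ is their section at some $\omega$.*

**Proof:** List all pairs $(i_t,B_t)$, $t\ge1$, of an index and an open rational box. Represent a binary sequence $(b_t)$ by $\omega=1+\sum_t2b_t3^{-t}$. We can compute a finite union $I_t$ of rational open intervals which contains all such numbers with $b_t=1$ and none with $b_t=0$. Let $O_i$ be the union of the sets $(B_t\cap P)\times(I_t\cap\Omega)$ with $i_t=i$. Given a tuple of open sets, put $b_t=1$ exactly when $B_t\cap P$ lies in the set with index $i_t$. □

We can now state the two characterizations. Recall that $n\ge1$ and the rational numbers $\gamma,\varepsilon\in(0,1)$ are arbitrary but fixed.

**Theorem 4** *Sets $F_1,\dots,F_k\subseteq\Delta$ are the decision regions of $k$ actions in some model if and only if they are closed and cover $\Delta$. Moreover, for each $k$, a single family realizes every such cover as $\omega$ ranges over $[1,2]$.*

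**Proof:** Necessity is Lemma 1. For the rest, apply Theorem 3 to the complements of the sets in Lemma 7, with $P=\Delta$. □

**Theorem 5** *Sets $F_1,\dots,F_k\subseteq\Delta$ are the decision regions of $k$ actions in some rational model if and only if they are effectively closed and cover $\Delta$. In that case a rational model realizes them.*

**Proof:** Necessity is Lemma 1. For sufficiency, apply Theorem 3 to the sets $F_i\times\Omega$ and put $\omega=1$. □

**Example 2 (Regions in PIGS)** Take $n=1$ and identify a belief with the probability of health. Let $C\subseteq[\varepsilon,1]$ be the Smith–Volterra–Cantor set, scaled to this interval. It has positive Lebesgue measure. Let $F_1$ be the complement in $[0,1]$ of the gaps removed at even stages, and $F_2$ the complement of those removed at odd stages.

These sets are effectively closed and cover $[0,1]$. Gaps of both kinds accumulate at every point of $C$. Hence there is a version of Example 1, with rational data, in which every optimal policy is discontinuous at every point of $C$. □

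### 5.2 Strategies and memory

Let $\mathcal A$ and $\mathcal O$ be finite nonempty sets of labels and observations. A *rule* assigns a nonempty set $A(h)\subseteq\mathcal A$ to every history $h\in(\mathcal A\times\mathcal O)^*$. It is *effective* if the relation $a\notin A(h)$ is recursively enumerable. A map $\sigma:\mathcal O^*\to\mathcal A$ *obeys* the rule if its choice always belongs to $A(h)$, where $h$ records the observations and its own earlier choices.

**Theorem 6** *For every rule there are a model with two hidden states, a rational prior, distinct words $t(o)\in\{+,-\}^m$ of a common length, and a labelling of some actions by $\mathcal A$, with the following property. Every optimal strategy takes a labelled action after each test history $t(o_1)\cdots t(o_j)$, and the maps $\mathcal O^*\to\mathcal A$ so induced are exactly those obeying the rule. If the rule is effective, the model can be taken rational.*

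**Proof:** Take $n=1$. Number the pairs $s=(a,o)$ from $1$ to $S$, and put $B=2S+2$ and $\varphi_s(y)=(y+3s)/B$. Give the empty history the interval $I(\emptyset)=(0,2/B)$, and put $I(hs)=\varphi_s(I(h))$. The sets $\varphi_s(X)$ are disjoint from each other and from $I(\emptyset)$. Hence the intervals $I(h)$ are pairwise disjoint. Let $y(h)$ be the midpoint of $I(h)$.

Let $O_a$ be the union of the intervals $I(h)$ with $a\notin A(h)$. No point belongs to all the $O_a$. By Lemma 7 and Theorem 2 there are, for a suitable $\omega$, nonnegative functions $f_a$ that are positive exactly on $O_a$. For an effective rule, apply Theorem 2 directly to $O_a\times\Omega$ and take $\omega=1$.

Add a mode $q$ with the signed equation

$$W_q(y)=\max_a\Big(-wf_a(y)+w'\sum_oW_q(\varphi_{(a,o)}(y))\Big),$$

where all the new branches have the same large length $m$. Its solution is $W_q=0$. Thus instruction $a$ attains the maximum at $y(h)$ exactly when $a\in A(h)$.

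Apply Lemma 2. In instruction $a$ of $q^+$, list first the branches to $q^+$ with maps $\varphi_{(a,o)}$, in a fixed order of $\mathcal O$. The test word of such a branch then depends only on $o$; call it $t(o)$. Apply Theorem 1, and give the label $a$ to the actions attached to final exits for this instruction. Let the prior be proportional to $v_\nu(y(\emptyset))$, for a final exit $\nu$ with target $q^+$.

Suppose the belief lies in a final window with target $q^+$, at the point $y(h)$. By Theorem 1(i), the optimal actions are the attached ones with labels in $A(h)$. If one labelled $a$ is taken and the next results are $t(o)$, the intervening actions are forced. The belief then arrives in another such window, at $y(h(a,o))$. By induction, every optimal strategy induces a map obeying the rule.

Conversely, follow any obedient map along the coded histories, and choose arbitrary optimal actions elsewhere. This strategy is optimal. □

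Taking singleton sets $A(h)$ forces any prescribed map from observation histories to labels. One may also take any finite discounted POMDP with a prior, and let $A(h)$ be its set of optimal actions after $h$, allowing all actions after impossible histories. If its data are rational, this rule is effective by the argument of Lemma 1.

We finally allow the keeper a memory that is more general than a window of recent results. The action may be any function of the month and the memory state. The next memory state may be any function of the month, the memory state and the test result.

**Corollary 1** *Among rational models with two hidden states and a rational prior:*

*(a) there is one, with a constant $m$, in which every optimal strategy needs at least $2^j$ memory states after $jm$ months, for all $j$;*

*(b) there is one in which no optimal strategy is computable.*

**Proof:** Take $\mathcal O=\{0,1\}$ and $\mathcal A=\{1,2\}$. For (a), allow only label $1$ when the observations form a palindrome, and only label $2$ otherwise. Suppose the codes of two different words of length $j$ led to the same memory state. Appending the reverse of the first word to both would produce the same action, although exactly one of the results is a palindrome.

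For (b), forbid label $a$ after histories of length $e$ if program $e$ returns $a$ on input $e$. This rule is effective. A computable optimal strategy would induce a total computable function $e\mapsto\sigma(0^e)$. At an index $e$ for that function, it would choose a forbidden label. □

## 6 Perspectives

A small hidden state and a fixed binary test do not make optimal policies simple. Away from a thin boundary layer, decision regions need only be closed, or effectively closed when the data are rational. Any stronger structural theorem there must use further assumptions on the actions or utilities. This supports the approach of Lauritzen and Nilsson (2000), who impose simplicity as a constraint on the strategy.

The results concern exact optimality. The differences in utility that draw the regions are very small, and nothing here prevents a strategy with little memory from being nearly optimal. The models also have many actions, utilities that depend jointly on state and action, and some zero transition probabilities.

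We have not determined which covers occur when the $k$ designated actions are the only ones, or when all transition probabilities are positive. In particular, we do not characterize the regions of the original PIGS problem, which has only two treatments.
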